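# Sharp Limits on Gradient and Conjugate Function Bounds for the Expected Value of a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the gradient and conjugate function bound of Birge and Teboulle with the classical moment bounds, for bounded densities $f$ on convex bodies in $\mathbb R^n$. If $1/f$ is convex, its error is at most $n$ times that of the best bound based on the mean, and the factor $n$ is sharp. For log-concave densities, the best refinement into $N$ cells has worst-case factor $(1+o(1))\,n\,(1-\sqrt{1-N^{-2/n}})$ as $n\to\infty$, uniformly in $N$. For the uniform distribution on a cube and $2\le N\le 2^n$, the factor has order $n/\ln N$. On the line we answer a question of Birge and Teboulle. Their sharpest refinement never exceeds the Ben-Tal–Hochman bound when $f$ is log-concave, but it can do so otherwise.

**Keywords:** Bounds, Convex Functions, Log-Concave Densities, Stochastic Programs

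## 1. INTRODUCTION

In stochastic programming the expectation of a convex function is often replaced by a bound (see, for example, Narum, Maggioni and Wallace [2023]). The available bounds use different information, and one would like to know in advance how their errors compare. We determine this for the bound based on gradients and the conjugate function, and we show how far partitioning can improve that bound.

Edmundson [1956] and Madansky [1959] gave an upper bound $EM$ that uses the mean and the support. Gassmann and Ziemba [1986] gave the best such bound, $GZ$, without assuming independence. Ben-Tal and Hochman [1972] used the mean absolute deviation to obtain a sharper bound $BH$, and Huang, Ziemba and Ben-Tal [1977] refined bounds by partitioning. Gradient information appears in Slater [1981] and Pečarić [1985].

Birge and Teboulle [1987], cited below as [BT], combined gradients with the conjugate function in a bound $C$. They found $C\le EM$ in many examples, and gave one counterexample. They also asked whether their refinements $C^R$ and $\tilde C^R$ are better than $BH$.

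Two other lines of work are close to ours. The error of a partitioned bound is a quantization error for a Bregman divergence (Banerjee et al. [2005]). Boutoille and Pagès [2026] find the asymptotics of such errors as the number of cells grows, for a fixed dimension and a fixed smooth function. In convex geometry, Macbeath [1951] showed that balls are the hardest bodies to approximate in volume by inscribed polytopes. Gordon, Reisner and Schütt [1997] found the order of that error, and Hoehner and Novaes [2023] extended Macbeath's theorem to log-concave functions. These papers do not compare $C$ with the moment bounds, and we know of no earlier comparison that holds over a class of distributions.

Our estimates require no smoothness, and they are explicit in both the dimension and the number of cells. Section 2 gives formulas for the errors. Section 3 proves the sharp factor $n$ when $1/f$ is convex. Section 4 answers the question about $BH$. Section 5 determines the effect of refinement for log-concave densities, where $(n/2)^{n/2}$ cells, up to a polynomial factor, are necessary and sufficient to guarantee a bound as good as $GZ$. Section 6 treats the cube, and Section 7 concludes.

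## 2. THE BOUNDS AND THEIR ERRORS

Throughout, $S\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. The random vector $X\in S$ has mean $\bar x$ and a bounded density $f$ that is positive in the interior of $S$. The function $\phi:S\to\mathbb R$ is continuous and convex, with $E|\nabla\phi(X)|<\infty$; the gradient exists almost everywhere. We exclude affine $\phi$, for which all the bounds are exact.

Put $\bar\phi=E\phi(X)$ and $\phi^*(y)=\max_{x\in S}(x^Ty-\phi(x))$. The basic bounds are
$$C=EX^T\nabla\phi(X)-\phi^*(E\nabla\phi(X)),\qquad GZ=\sup\{E\phi(Z):Z\in S,\ EZ=\bar x\}.$$
For a polytope, $GZ$ is the value of the Gassmann–Ziemba linear program. For $n=1$ it equals $EM$.

Given a measurable partition of $S$, apply $C$ to the conditional distribution on each cell and average the results. Let $C_N$ be the infimum over all partitions into at most $N$ cells. The cells may have any shape and may depend on $\phi$ and $f$. Write
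$$\Delta(a,x)=\phi(a)-\phi(x)-(a-x)^T\nabla\phi(x)\ge0.$$
The next lemma is the usual centroid identity of Bregman clustering.

**Lemma 2.1.** *We have*
$$C-\bar\phi=\min_{a\in S}E\Delta(a,X),\qquad C_N-\bar\phi=\inf_{A\subset S,\ |A|\le N}E\min_{a\in A}\Delta(a,X).\tag{2.1}$$

*Proof.* The first identity restates the definition of $\phi^*$, and it applies to each cell. For fixed points $a_i$, the best partition assigns $x$ to an index minimizing $\Delta(a_i,x)$. □

The number $GZ$ is the value of the concave envelope of $\phi$ at the interior point $\bar x$. Hence some affine majorant of $\phi$ equals $GZ$ at $\bar x$. Let $u$ be this majorant minus $\phi$. Then $u$ is concave, nonnegative, and positive in the interior of $S$, and
$$GZ-\bar\phi=Eu(X),\qquad \Delta(a,x)=u(x)+(a-x)^T\nabla u(x)-u(a).\tag{2.2}$$

**Remark 2.1.** No better bound than $C$ follows from the law of $X$ and the three quantities $y=E\nabla\phi(X)$, $EX^T\nabla\phi(X)$ and $\phi^*(y)$. To see this, let $z\in S$ minimize $E|X-z|$, so that $E[(X-z)/|X-z|]=0$. Put $\tau=E(X-\bar x)^T\nabla\phi(X)/E|X-z|\ge0$. The convex function $y^Tx-\phi^*(y)+\tau|x-z|$ has the same three quantities, and its expectation is $C$. □

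## 3. COMPARISON OF THE BASIC BOUNDS IN $\mathbb R$ AND $\mathbb R^n$

The hypothesis of the next theorem holds for all log-concave densities. It also holds for truncated Student and Pareto densities.

**Theorem 3.1.** *Let $1/f$ be convex in the interior of $S$, and let $a=\int xf^2/\int f^2$. Then*
$$C-\bar\phi\le E\Delta(a,X)\le n\,(GZ-\bar\phi).\tag{3.1}$$
*In particular, $C\le EM$ when $n=1$.*

*Proof.* Put $\gamma=\int f^2$. Jensen's inequality for the density $f^2/\gamma$ gives
$$\frac1{f(a)}\le\frac1\gamma,\qquad u(a)\ge\frac1\gamma\int uf^2.\tag{3.2}$$
For $0<t<1$ let $x_t=x+t(a-x)$. By (3.2) and the convexity of $1/f$,
$$f(x_t)\ge\frac{f(x)}{1-t+tf(x)/\gamma}\ge f(x)\Big(1+t-\frac{tf(x)}\gamma\Big).$$
The map $x\mapsto x_t$ sends $S$ into $S$ and has Jacobian $(1-t)^n$. Since $u\ge0$,
$$(1-t)^{-n}Eu(X)\ge\int_Su(x_t)f(x_t)\,dx\ge Eu(X_t)+t\,E\Big[u(X_t)\Big(1-\frac{f(X)}\gamma\Big)\Big].$$
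Subtract $Eu(X)$, divide by $t$, and let $t\downarrow0$. The difference quotients of $u$ increase and are bounded below by $u(a)-u(X)$. Monotone and dominated convergence therefore give
$$nEu(X)\ge E(a-X)^T\nabla u(X)+Eu(X)-\frac1\gamma\int uf^2.$$
By (3.2) and (2.2), the right side is at least $E\Delta(a,X)$. □

We now show that neither the constant nor the hypothesis can be improved. Let $R(S,f)$ be the supremum of $(C-\bar\phi)/(GZ-\bar\phi)$ over $\phi$. Write $\nu$ for the outer unit normal of a body and $\omega$ for surface measure.

**Lemma 3.1.** *If $f$ is continuous on $S$ and $\ell$ is affine and positive on $S$, then*
$$R(S,f)\ge\min_{a\in S}\ \frac{\int_{\partial S}\ell(y)f(y)\,(y-a)^T\nu(y)\,d\omega}{\int_S\ell f\,dx}.\tag{3.3}$$

*Proof.* Place the origin in the interior of $S$, and let $p$ be the gauge of $S$. Take $\phi=-\min\{\ell,(1-p)/\varepsilon\}$. Since $-\ell\le\phi\le0$, we have $GZ-\bar\phi\le\int\ell f$.

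Write $x=ry$ with $y\in\partial S$, so that $dx=r^{n-1}y^T\nu\,dr\,d\omega$ and $\nabla p(x)=\nu/(y^T\nu)$ almost everywhere. The shell $\{1-p<\varepsilon\ell\}$ is given by $0\le1-r<\varepsilon\ell(y)+O(\varepsilon^2)$, uniformly in $y$. On this shell,
$$\Delta(a,x)\ge\frac{(y-a)^T\nu}{\varepsilon\,y^T\nu}-\max_S\ell.$$
Integrate over the shell and use $\Delta\ge0$ elsewhere. Then $E\Delta(a,X)$ is at least the numerator in (3.3) minus $o(1)$ as $\varepsilon\downarrow0$, uniformly in $a\in S$. Now apply (2.1). □

**Theorem 3.2.**

1. *If $X$ is uniform on any convex body $S$, then $R(S,f)=n$.*
2. *Let $g$ be positive and continuous on an open convex set $U$. Then $R(S,g/\int_Sg)\le n$ for every convex body $S\subset U$ if and only if $1/g$ is convex.*

*Proof.* For (1), take $\ell=1$ in (3.3) and use the divergence theorem. Theorem 3.1 gives the reverse inequality, and also the sufficiency in (2).

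Suppose that $1/g$ is not convex. By continuity, there is a segment in whose interior $1/g$ lies strictly above its chord. Choose coordinates in which the segment is $[0,L]\times\{0\}$ and the chord is $\ell(x_1)$. Then $h(s)=\ell(s)g(s,0)$ satisfies $h(0)=h(L)=1$, and $0<h<1$ on $(0,L)$.

Apply (3.3) on $[0,L]\times[-\delta,\delta]^{n-1}$. There $\ell g=(1+o(1))h(x_1)$ uniformly as $\delta\downarrow0$, and both integrands are nonnegative. With $h(x_1)$ in place of $\ell g$, each pair of side faces contributes $1$ to the quotient, whatever $a$ is. The two end faces contribute $L/\int_0^Lh$. The right side of (3.3) therefore tends to $n-1+L/\int_0^Lh>n$. □

**Remark 3.1.** For a positive continuous density on the line, it follows that $C\le EM$ for all $\phi$, conditionally on every compact subinterval, exactly when $1/f$ is convex. The counterexample in [BT, Example 4.3] has a U-shaped density, which violates this condition. □

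## 4. COMPARISON OF THE REFINED BOUNDS IN $\mathbb R$

The bounds are unchanged by rescaling and translating $X$, so we take $S=[0,1]$. Let $m=\bar x$, let $F$ be the distribution function, and let $\bar F=1-F$.

The bound $BH$ is the expectation of the piecewise linear interpolant of $\phi$ at $0,m,1$. The bound $C^R$ of [BT, (6.9)] applies $C$ separately on $\{\phi'\ge E\phi'(X)\}$ and on its complement. Up to null sets these cells are $[c,1]$ and $[0,c]$, where
$$0<c<1,\qquad E\phi'(X)\in\partial\phi(c).\tag{4.1}$$
Integration by parts turns [BT, (6.10)] into $\tilde C^R=\frac12(C^R+\bar\phi)$. We use this expression also when $f$ is not smooth.

Let $\mu=\phi''$, a measure on $(0,1)$. Let $G$ vanish at $0,m,1$ and satisfy $G''=-f$ on $(0,m)$ and on $(m,1)$. Then $G\ge0$, and the Green function representation of the interpolation error gives
$$BH-\bar\phi=\int G\,d\mu.\tag{4.2}$$
For almost every $x$, $\Delta(b,x)$ is the integral of $|t-b|\,d\mu(t)$ between $b$ and $x$. Hence, for $0\le b\le c\le1$,
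$$\int_0^c\Delta(b,x)f(x)\,dx=\int_{(0,c)}k_b\,d\mu,\qquad k_b(t)=\begin{cases}(b-t)F(t),&t\le b,\\(t-b)(F(c)-F(t)),&b\le t\le c.\end{cases}\tag{4.3}$$

**Lemma 4.1.** *Let $f$ be log-concave. For $t\le m$ we have $G(t)\ge(m-t)F(t)/e$. If $f\le f(m)$ on $(0,t)$, then $G(t)\ge(m-t)F(t)/2$. The reflected statements hold for $t\ge m$.*

*Proof.* For $0<t<m$,
$$G(t)=\int_t^mF-\frac{m-t}m\int_0^mF=(m-t)\int_0^1\!\!\int_0^t(1-s)\,f\big((1-s)y+sm\big)\,dy\,ds.$$
The first equality holds because the middle expression vanishes at $0$ and $m$ and has second derivative $-f$. The second follows by integrating in $y$.

A log-concave density on the line satisfies $f(m)\ge e^{-1}\sup f$ (Fradelizi [1997]). Thus $f((1-s)y+sm)\ge e^{-s}f(y)$, and $\int_0^1(1-s)e^{-s}ds=1/e$. If $f(y)\le f(m)$, the factor $e^{-s}$ may be omitted. □

**Theorem 4.1.** *Let $f$ be log-concave on a bounded interval. Then:*

1. *$C-\bar\phi\le e\,(BH-\bar\phi)$, and the constant $e$ is best possible.*
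2. *$\tilde C^R\le BH$.*
3. *If $f$ is uniform, then $C^R\le BH$.*

*Proof.* (1) Use (4.3) with $b=m$ and $c=1$, followed by Lemma 4.1 and (4.2).

For sharpness, take $f\propto e^{-x}$ on $[0,T]$ and $\phi(x)=(s-x)_+/F(s)+(x-m)_+/\bar F(m)$ with $0<s<m$. Then $E\phi'(X)=0$, $C-\bar\phi=m-s$, and $BH-\bar\phi=G(s)/F(s)$. As $s\downarrow0$ and then $T\to\infty$, the two errors tend to $1$ and $1/e$.

(2) We must show that $C^R-\bar\phi\le2\int G\,d\mu$. We do so for every splitting point $c$ satisfying (4.1), so by reflection we may assume $c\ge m$. Subtract an affine function to make $E\phi'(X)=0$ and $\phi(c)=0$.

The functions $\phi1_{[0,c]}$ and $\phi1_{[c,1]}$ are now convex. Their second derivatives $\mu_-$ and $\mu_+$ are carried by $(0,c]$ and $[c,1)$, and their sum is $\mu$. The condition $E\phi'(X)=0$ becomes
$$\int F\,d\mu_-=\int\bar F\,d\mu_+.\tag{4.4}$$

By Theorem 3.1, the cell $[c,1]$ contributes at most $\int G_c\,d\mu_+$ to the error, where $G_c''=-f$ and $G_c(c)=G_c(1)=0$. On $[c,1]$ the difference $G-G_c$ is affine and nonnegative. The contribution is therefore at most $\int G\,d\mu_+$.

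It suffices to find $\theta\ge0$ and $b\in[0,c]$ with
$$\theta\bar F\le G\ \text{ on }[c,1],\qquad k_b\le2G+\theta F\ \text{ on }[0,c].\tag{4.5}$$
Indeed, (4.3)–(4.5) then give
$$C^R-\bar\phi\le2\int G\,d\mu_-+\theta\int\bar F\,d\mu_++\int G\,d\mu_+\le2\int G\,d\mu.$$
Since $f$ is unimodal, one of the following cases occurs.

*Case 1: $f$ is nondecreasing on $(0,m]$.* Take $\theta=(c-m)/e$ and $b=m+\theta$. Lemma 4.1 gives the first part of (4.5). For $t\le b$ it gives $k_b\le(m-t)_+F+\theta F\le2G+\theta F$. For $b<t\le c$ we have
$$t-b\le(1-1/e)(t-m)\le2(t-m)/e,$$
so $k_b\le2G$.

*Case 2: $f$ is nonincreasing on $[m,1)$.* Take $\theta=(c-m)/2$. Lemma 4.1 gives $(t-m)\bar F\le2G$ on $[m,1]$, and hence the first part of (4.5).

Let $b_0$ be the point supplied by Theorem 3.1 for the conditional density on $[0,m]$. It does not depend on the convex function. Applying (3.1) to the functions $(x-t)_+$ yields
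$$(b_0-t)F(t)\le G(t),\qquad(t-b_0)(F(m)-F(t))\le G(t)\qquad(0\le t\le m).\tag{4.6}$$

Let $s=\inf\{x:f(x)\ge f(m)\}$ and $b_1=(s+m)/2$. Then $(b_1-t)F(t)\le2G(t)$ on $[0,m]$. For $t\le s$ this follows from the second statement of Lemma 4.1. For $t\ge s$ it follows from the first, because $b_1-t\le(m-t)/2$.

Put $b'=\max(b_0,b_1)\le m$ and $b=b'+\theta\le c$. For $t\le b$ we obtain $k_b\le(b'-t)_+F+\theta F\le2G+\theta F$. Next, $F(m)\ge(m-s)f(m)$, so
$$(m-b')(F(c)-F(m))\le\tfrac12(m-s)f(m)(c-m)\le\theta F(m).$$
For $b<t\le c$ it follows that
$$(t-b')(F(c)-F(t))\le\theta F(m)+\begin{cases}(t-b_0)(F(m)-F(t)),&t\le m,\\(t-m)\bar F(t),&t\ge m.\end{cases}$$
In both cases the right side is at most $\theta F(c)+2G(t)$, using (4.6) when $t\le m$. Subtracting $\theta(F(c)-F(t))$ completes the proof of (4.5).

(3) Normalize so that $\phi(0)=\phi(1)=0$. Then $E\phi'(X)=0$, so $c$ minimizes $\phi$. Theorem 3.1 on each cell gives $C^R\le\phi(c)/2\le\phi(1/2)/2=BH$. □

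The next two examples complete the answer. Part (3) fails for a linear density, and part (2) fails if log-concavity is weakened to convexity of $1/f$.

**Example 4.1.** Let $f(x)=\frac23(1+x)$ on $[0,1]$, so $m=5/9$. For small $\varepsilon>0$ put $c=m+\varepsilon$ and $q=F(c)-F(m)$. Let $\phi$ be piecewise linear with breakpoints $\varepsilon,m,c$ and slopes
$$-\frac1{F(\varepsilon)},\qquad0,\qquad\frac1q,\qquad\frac{1+\varepsilon}{q\bar F(c)}.$$
The mean slope $(1+\varepsilon)/q$ lies strictly between the last two slopes, so $C^R$ splits at $c$. The right cell contributes no error. The left cell has mean slope zero, so $b=m$ is optimal in (4.3), and $C^R-\bar\phi=m-\varepsilon$. By (4.2), as $\varepsilon\downarrow0$,
$$BH-\bar\phi\to\frac{G'(0+)}{f(0)}+\frac{G'(m+)}{\bar F(m)}\cdot\frac{F(m)}{f(m)}=m\Big(\frac{16}{27}+\frac{23}{48}\cdot\frac{23}{28}\Big)=\frac{11929}{12096}\,m.$$
Thus $C^R>BH$ for small $\varepsilon$. □

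**Example 4.2.** Let $f(x)=1/(Lx)$ on $[1,e^L]$, with $L$ so large that $m=(e^L-1)/L>e^2$. Let $\phi$ have breakpoints $e,e^2,m$ and slopes $-2L,\,-1,\,0,\,1/(L\bar F(m))$. The mean slope is $-2$, so $c=e$. The right cell has mean slope zero, and $C^R-\bar\phi=(m-e^2)/L$. On the other hand, $BH-\bar\phi\le\phi(1)-\phi(m)=O(L)$. Hence $(\tilde C^R-\bar\phi)/(BH-\bar\phi)\to\infty$ as $L\to\infty$. □

## 5. LIMITS TO REFINEMENT IN $\mathbb R^n$

Let
$$\rho(n,N)=\sup\frac{C_N-\bar\phi}{GZ-\bar\phi},$$
where the supremum is over all convex bodies in $\mathbb R^n$, all log-concave densities on them, and all $\phi$. Section 3 shows that $\rho(n,1)=n$.

For $t\ge0$ put $H(t)=1-\sqrt{(1-t)_+}$. This function is nondecreasing and satisfies $H(t)\le t$. On $[0,1]$ it is convex and at least $t/2$.

**Theorem 5.1.** *There is an absolute constant $\kappa>0$ such that, with $\lambda_n=(2n)^{\kappa/n}$, for all $n,N\ge1$,*
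$$(n+1)\,H\Big(\frac n{n+2}N^{-2/n}\Big)\le\rho(n,N)\le n\lambda_n\,H\big(\lambda_nN^{-2/n}\big).\tag{5.1}$$
*The lower bound holds for every $N$ with $X$ uniform on the unit ball and $\phi(x)=-\sqrt{1-|x|^2}$.*

We need two lemmas. Let $\sigma(\theta)$ be the normalized measure of a cap of angular radius $\theta$ in the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$. The first lemma is standard. Its covering argument is that of Rogers [1963], and we include it to cover all radii at once.

**Lemma 5.1.** *For $0<\theta\le\pi/2$ we have $\sin^n\theta/(\pi n)\le\sigma(\theta)\le\frac12\sin^n\theta$. Moreover, at most $20n^3/\sin^n\theta$ caps of radius $\theta$ suffice to cover $\mathbb S^n$.*

*Proof.* A change of variable gives
$$\sigma(\theta)\int_0^\pi\sin^{n-1}r\,dr=\sin^n\theta\int_0^1\frac{v^{n-1}\,dv}{\sqrt{1-v^2\sin^2\theta}}.$$
So $\sigma(\theta)/\sin^n\theta$ is increasing, is at least $1/(\pi n)$, and equals $1/2$ at $\pi/2$.

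Put $s=\sin^n\theta$ and $\eta=\theta/(n+1)$, and let $Z$ be a maximal $\eta$-separated set. By concavity of the sine,
$$|Z|\le\frac1{\sigma(\eta/2)}\le\frac{\pi n(2n+2)^n}s,\qquad\sigma(\theta-\eta)\ge\frac s{e\pi n}.$$
Choose $\lceil e\pi n^2\ln(2n+2)/s\rceil$ independent uniform centers. The expected number of points of $Z$ farther than $\theta-\eta$ from all of them is at most $\pi n/s$. Add those points as centers. The caps of radius $\theta$ then cover the sphere, and their expected number is at most $20n^3/s$. □

The second lemma uses two classical facts about a convex body $L\subset\mathbb R^d$. Here $h$ denotes a support function.

* *Minkowski's first inequality* (Schneider [2014, Theorem 7.2.1]). For every nonempty compact convex set $P$,
$$\int_{\partial L}h_P(\nu)\,d\omega\ge d\,\mathrm{vol}(L)^{1-1/d}\,\mathrm{vol}(P)^{1/d},$$
with equality when $P=L$.
* *Macbeath's theorem* [1951]. For $M\ge d+1$, the largest fraction of $\mathrm{vol}(L)$ occupied by a polytope in $L$ with at most $M$ vertices is at least the corresponding fraction for a ball.

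**Lemma 5.2.** *Let $Q\subset S$ be a convex body, $z\in Q$ and $T>0$. There is a possibly empty set $A\subset Q$ with $|A|\le T$ such that*
$$\int_Q\min_{a\in A\cup\{z\}}\Delta(a,x)\,dx\le(n+1)\,H\big((20n^3/T)^{2/n}\big)\int_Qu\,dx.$$

*Proof.* Let $L=\{(x,y):x\in Q,\ 0\le y\le u(x)\}$, and let $P\subset L$ be a polytope with vertices $(a_i,y_i)$. On the graph of $u$ we have $\nu\,d\omega=(-\nabla u,1)\,dx$. Therefore, on that graph,
$$(h_L-h_P)(\nu)\,d\omega=\min_i\big[u(x)+(a_i-x)^T\nabla u(x)-y_i\big]dx\ge\min_i\Delta(a_i,x)\,dx.$$
On the rest of $\partial L$ the left side is nonnegative. Minkowski's inequality gives
$$\int_Q\min_i\Delta(a_i,x)\,dx\le(n+1)\Big[1-\Big(\frac{\mathrm{vol}\,P}{\mathrm{vol}\,L}\Big)^{1/(n+1)}\Big]\int_Qu\,dx.\tag{5.2}$$

If $T\le20n^3$, take $P=\{(z,0)\}$ and $A=\emptyset$. Otherwise define $\theta<\pi/2$ by $\sin^n\theta=20n^3/T$. The centers in Lemma 5.1 number at most $T$, and their convex hull contains the ball of radius $\cos\theta$. By Macbeath's theorem, some $P\subset L$ with at most $T$ vertices has $\mathrm{vol}\,P\ge\cos^{n+1}\theta\ \mathrm{vol}\,L$. The bracket in (5.2) is then at most $1-\cos\theta=H(\sin^2\theta)$. □

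*Proof of Theorem 5.1.* **Lower bound.** In the stated example $GZ=0$ and $u(x)=\sqrt{1-|x|^2}$. Put $\hat x=(x,u(x))$, a point of the upper hemisphere $\mathbb S^n_+$. Direct computation gives
$$\Delta(a,x)=\frac{1-\hat a^T\hat x}{u(x)},\qquad d\omega=\frac{dx}{u(x)},\qquad\int_Su\,dx=\frac{\omega(\mathbb S^n_+)}{n+1}.$$
Fix $A$ with $|A|\le N$. Let $\Theta$ be the angular distance from a uniform point of $\mathbb S^n_+$ to $\{\hat a:a\in A\}$, and let $W=\sin^2\min(\Theta,\pi/2)$. Then
$$\frac{E\min_{a\in A}\Delta(a,X)}{Eu(X)}=(n+1)E(1-\cos\Theta)\ge(n+1)EH(W)\ge(n+1)H(EW).$$
Lemma 5.1 gives $\Pr(W\le w)\le Nw^{n/2}$ for $w<1$. Hence
$$EW\ge\int_0^{N^{-2/n}}(1-Nw^{n/2})\,dw=\frac n{n+2}N^{-2/n},$$
and (2.1) gives the lower bound.

**Upper bound.** For $N=1$ this is Theorem 3.1, so let $N\ge2$. Take the upper semicontinuous version of $f$, with maximum $M$ at a point $z$. For $k\ge1$ define
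$$Q_k=\{f\ge Me^{-k/n}\},\qquad c_k=M(e^{1/n}-1)e^{-k/n},\qquad w_k=c_k\int_{Q_k}u\,dx.$$
The sets $Q_k$ are convex bodies containing $z$. Summing a geometric series gives
$$f\le\sum_kc_k1_{Q_k}\le e^{1/n}f,\qquad\text{so}\qquad\sum_kw_k\le e^{1/n}Eu(X).\tag{5.3}$$

We first bound the tail of the sequence $w_k$. Let $j=2n(n+1)$ and $k\ge j$. By log-concavity, the contraction about $z$ with ratio $j/k$ sends $Q_k$ into $Q_j$. Since $u$ is concave and nonnegative, its value at the image of $x$ is at least $(j/k)u(x)$. Thus $\int_{Q_k}u\le(k/j)^{n+1}\int_{Q_j}u$. Since $(k/j)^{n+1}\le e^{(k-j)/(2n)}$, we obtain
$$w_k\le e^{-(k-j)/(2n)}w_j\le e^{-k/(4n)}w_j\qquad(k>2j).\tag{5.4}$$

Apply Lemma 5.2 to each $Q_k$ with $T_k=N/(2k(k+1))$. Let $A$ consist of $z$ and all the points obtained. Then $|A|\le1+N/2\le N$. Put $t=N^{-2/n}$ and $\beta_k=(40n^3k(k+1))^{2/n}$. By (2.1) and (5.3),
$$C_N-\bar\phi\le(n+1)\sum_kw_kH(\beta_kt).$$
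For $k\le2j$ use $H(\beta_kt)\le H(\beta_{2j}t)$. For $k>2j$ use (5.4) and $H(\beta_kt)\le\beta_kt\le2\beta_kH(t)$, noting that
$$\sum_{k>2j}\beta_ke^{-k/(4n)}\le e^{-(n+1)/2}\sum_{k\ge1}(80n^3k^2)^2e^{-k/(8n)}=O(n^{11}e^{-n/2})=O(1/n).$$
All constants here are absolute. With (5.3) this gives
$$C_N-\bar\phi\le(n+1)\,e^{1/n}\,(1+O(1/n))\,H(\beta_{2j}t)\,Eu(X).$$
For a large absolute $\kappa$, the coefficient is at most $n\lambda_n$, and $\beta_{2j}\le\lambda_n$. □

**Corollary 5.1.**

1. *There is an absolute constant $\kappa'$ with $\frac13nN^{-2/n}\le\rho(n,N)\le\kappa'nN^{-2/n}$ for all $n$ and $N$.*
2. *As $n\to\infty$, uniformly in $N\ge1$,*
$$\rho(n,N)=(1+o(1))\,n\,\big(1-\sqrt{1-N^{-2/n}}\big).$$
3. *Let $N^*(n)$ be the least $N$ such that $C_N\le GZ$ for all $\phi$ and all log-concave densities on convex bodies in $\mathbb R^n$. Then*
$$e^{-1/2}(n/2)^{n/2}\le N^*(n)\le\big\lceil\sqrt2\,(2n)^\kappa(n/2)^{n/2}\big\rceil.$$

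*Proof.* Part (1) follows from the linear estimates for $H$ and the boundedness of $\lambda_n$.

For (2), note that $\lambda_n\to1$. The function $H(t)/t$ extends to a positive continuous function on $[0,2]$, so $H(\lambda t)/H(t)\to1$ as $\lambda\to1$, uniformly on $(0,1]$.

For (3), if $\rho(n,N)\le1$, then (5.1) gives $N^{2/n}\ge n(n+1)/(2n+4)$, which implies the lower estimate. Conversely, $H(2y-y^2)=y$ for $0\le y\le1$. Taking $y=1/(n\lambda_n)$ shows that $\rho(n,N)\le1$ whenever
$$N^{-2/n}\le\frac2{n\lambda_n^2}\Big(1-\frac1{2n}\Big).$$
The upper estimate follows from $(1-\frac1{2n})^n\ge\frac12$. □

## 6. INDEPENDENT UNIFORM COMPONENTS

The lower bound in Section 5 uses a curved support and a curved function. We now show that exponentially many cells are also needed with independent components and a polyhedral function, as in stochastic linear programming.

Let $X$ be uniform on $[-1,1]^n$, and let $\rho_\square(n,N)$ be the supremum of $(C_N-\bar\phi)/(GZ-\bar\phi)$ over $\phi$. Here $EM$ is the average of $\phi$ over the vertices. Let $T_k(x)$ be the sum of the $k$ largest of $|x_1|,\dots,|x_n|$.

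**Theorem 6.1.** *Let $X$ be uniform on $[-1,1]^n$.*

1. *If $1\le k<n$, $N\le e^{k/32}$ and $\phi=\max(T_k,k/2)$, then $EM=GZ$ and*
$$C_N-\bar\phi\ge\frac{n-k}{2(k+1)}\,(EM-\bar\phi).$$
2. *For $2\le N\le2^n$, the ratio $\rho_\square(n,N)$ lies between two positive absolute multiples of $n/\ln N$.*

*Proof.* The variables $\delta_i=1-|X_i|$ are independent and uniform on $[0,1]$, and they are independent of the signs of the $X_i$. Their increasing order statistics satisfy $E\delta_{(i)}=i/(n+1)$ and $E[1/\delta_{(k+1)}]=n/k$.

(1) The function $\phi$ takes its maximum value $k$ at every vertex, so $EM=GZ=k$. Also
$$EM-\bar\phi\le E(k-T_k)=\frac{k(k+1)}{2(n+1)}.$$
By Markov's inequality, $\Pr(T_k>k/2)\ge(n-k)/(n+1)$.

On this event $\nabla\phi(X)$ has $k$ entries $\pm1$ and all others zero, and $X^T\nabla\phi(X)=\phi(X)$. Hence $\Delta(a,X)\ge k/2-a^T\nabla\phi(X)$. Given $\delta$, the $k$ signs are independent and symmetric. For $a\in[-1,1]^n$ this gives $E[e^{sa^T\nabla\phi(X)}\mid\delta]\le e^{ks^2/2}$ for all $s>0$. Therefore, when $|A|\le N$,
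$$E\big[\max_{a\in A}a^T\nabla\phi(X)\mid\delta\big]\le\inf_{s>0}\Big(\frac{\ln N}s+\frac{ks}2\Big)=\sqrt{2k\ln N}\le k/4.$$
By (2.1), $C_N-\bar\phi\ge k(n-k)/(4(n+1))$, which proves (1).

(2) If $k=\lceil32\ln N\rceil\le n/2$, the lower estimate follows from (1). Otherwise $n/\ln N$ is bounded, and we take $\phi=|x|^2$. Then $\Delta(a,x)=|x-a|^2$ and $GZ-\bar\phi=2n/3$. A ball of squared radius $n/(8\pi e)$ has volume at most $2^{-n}$, so $2^n$ such balls cover at most half of the cube. Hence $C_N-\bar\phi\ge n/(16\pi e)$, as required.

For the upper estimate, Theorem 3.1 handles $N<4$. Otherwise let $k=\lfloor\frac12\log_2N\rfloor$, so that $1\le k<n$. The tangent plane of $u$ at $x$ is nonnegative on the cube, and therefore $\sum_i|\partial_iu(x)|\,\delta_i\le u(x)$.

Say that a vertex $a$ *matches* $x$ if it has the signs of $x$ in the $k$ coordinates with smallest $\delta_i$. In that case $|a_i-x_i|\le2\delta_i/\delta_{(k+1)}$ for every $i$, and (2.2) gives
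$$\Delta(a,x)\le u(x)\big(1+2/\delta_{(k+1)}\big).$$
The average of $u$ over sign changes is even and concave in each coordinate. Thus $E[u(X)\mid\delta]$ is nondecreasing in each $\delta_i$, while $1/\delta_{(k+1)}$ is nonincreasing. A nondecreasing and a nonincreasing function of independent variables have nonpositive covariance (Harris [1960]). Hence $E[u(X)/\delta_{(k+1)}]\le(n/k)Eu(X)$.

Let $A$ consist of the origin and $N-1$ independent uniform vertices. For each $x$, the probability that no vertex matches is $(1-2^{-k})^{N-1}\le2^k/N\le N^{-1/2}$. In that event use the origin, for which $E\Delta(0,X)\le nEu(X)$ by Theorem 3.1. Averaging over $A$ gives
$$\rho_\square(n,N)\le1+\frac{2n}k+\frac n{\sqrt N}=O\Big(\frac n{\ln N}\Big).\qquad\square$$

**Remarks 6.1.**

(1) The bound $C$ is exact for the sublinear function $T_k$, by [BT, (5.9)]. Take $k$ to be a small multiple of $n$. Theorem 6.1 shows that, after one constant piece is added, exponentially many cells are needed to come within any fixed factor of the error of $EM$.

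(2) Our lower bounds concern partitions, with the conjugate taken over $S$ as in Section 2. They do not cover [BT, Theorem 6.2], which uses a different construction and assumes that $\nabla\phi$ is convex. □

## 7. CONCLUSIONS

For log-concave densities on an interval, $C$ never exceeds $EM$ and $\tilde C^R$ never exceeds $BH$, although $C^R$ can. For log-concave densities on convex bodies in $\mathbb R^n$, the worst-case error of $C$ is exactly $n$ times that of $GZ$. Partitioning removes this factor slowly. Even with the best cells for the given function, the worst case requires $(n/2)^{n/2}$ cells, up to a polynomial factor, to match the unrefined moment bound.
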